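# The Optimal Sample Complexity of Data-Copying Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharjee, Dasgupta and Chaudhuri (2023) defined the data-copy rate of a generative model. For a regular data distribution on $\mathbb R^d$ with regularity parameter $p_\epsilon$, they estimated this rate from $O\big(\frac{d}{\epsilon^2p_\epsilon}\ln\frac{d}{\delta\epsilon p_\epsilon}\big)$ training points. They also proved a lower bound of $\Omega(1/p_\epsilon)$ and left the gap open. We close it. For every $d\ge3$, the minimax sample complexity is
$$\Theta\left(\frac{1}{\epsilon^2p_\epsilon}\left(\min\Big\{d\ln\frac e{p_\epsilon},\ \ln\frac{e}{\epsilon p_\epsilon}\Big\}+\ln\frac1\delta\right)\right),$$
with absolute constants. In particular, it is bounded independently of the dimension. Our detector does not need to know $p_\epsilon$, and it draws a nearly linear number of samples from the model instead of a quadratic number.

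## 1 Introduction

A generative model may reproduce some of its training points while behaving well on average. To capture this, Bhattacharjee, Dasgupta and Chaudhuri (2023), henceforth BDC, call an output a copy if it falls in a small ball around a training point to which the model gives much more mass than the data distribution does. The probability of such an output is the *data-copy rate*. An auditor can sample from the model at will, but sees the data distribution only through the training set. How large must that set be?

BDC studied this question for *regular* distributions, in which balls of mass below a threshold $p_\epsilon$ follow a power law up to error about $\epsilon$. Their main theorem gives a detector whose sample complexity is at least linear in the ambient dimension $d$. For images, $d$ is the number of pixels. Their lower bound is for constant tolerance and confidence, and does not involve $d$. They suggested that a detector might save data by estimating the rate without locating the copied regions.

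We determine the sample complexity up to an absolute constant in all four parameters $d,\epsilon,\delta,p_\epsilon$.

We first give a detector that never needs more than $O\big(\frac1{\epsilon^2p_\epsilon}\ln\frac e{\delta\epsilon p_\epsilon}\big)$ training points, in any dimension (Theorem 5.1). When $d$ is small, the $\epsilon$ inside the logarithm disappears as well.

We then prove a matching lower bound (Theorem 6.1), which is most of the work. Our detector does locate the copied regions, so in the worst case there is nothing to gain by avoiding this. The factor $1/\epsilon^2$ is necessary even when the copying threshold is a fixed constant (Theorem 6.2).

Along the way we make one assumption explicit. The estimator of BDC presupposes that distances between training points are not tied. We show that without some such assumption, no bound in terms of $d,\epsilon,\delta,p_\epsilon$ is possible (Proposition 4.3). Our upper bound needs less than the absence of ties, and our lower bounds use only distributions without ties.

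### 1.1 Related Work

Meehan, Chaudhuri and Dasgupta (2020) introduced data-copying, along with a three-sample test. The local definition used here is due to BDC. To our knowledge, their Theorems 5.1 and 6.1 are the best previous bounds for it. More recently, Majhi and Bagchi (2026) gave exact tests for memorization using held-out data, and Bi et al. (2026) studied the bias a generator must accept in order to be novel. These are different problems from estimating the data-copy rate.

We keep two ideas from the BDC detector: extrapolating the mass of a small ball from a larger one, and searching for copied regions one training point at a time. Our analysis uses the relative approximation theorem of Li, Long and Srinivasan (2001). It also conditions on the center of a ball and takes a union bound over centers, as is common in the study of nearest neighbors (e.g. Reeve and Kabán, 2019).

The first of our two hard families develops BDC's construction from light and heavy circles. The second is of a different kind. Both use standard tools: Gilbert–Varshamov codes, resampling from a posterior, the inequalities of Fano and Pinsker (see Tsybakov, 2009), and the classical chordal embedding of complex projective space (see Skriganov, 2018).

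## 2 The Definition of Data-Copying

The definitions in this section and the next are those of BDC. Let $p$ be a data distribution on $\mathbb R^d$, let $S=(x_1,\dots,x_n)\sim p^n$ be the training sample, and let $q$ be a generated distribution. We write $B(x,r)$ for the closed Euclidean ball of radius $r\geq 0$.

**Definition 2.1.** A ball $B$ centered at a training point is **$(\lambda,\gamma)$-copying** if $q(B)\ge\lambda p(B)$ and $p(B)\le\gamma$. The **data-copy rate** $cr(q,\lambda,\gamma)$ is the $q$-mass of the union of all such balls.

The user chooses $\lambda>1$ and $\gamma\in(0,1)$. Since these are hard thresholds, estimates are compared with the **approximate data-copy rates**
$$cr_q^{-\epsilon}=cr\Big(q,\ \lambda(1+\epsilon),\ \frac{\gamma}{1+\epsilon}\Big),\qquad cr_q^{\epsilon}=cr\Big(q,\ \frac\lambda{1+\epsilon},\ \gamma(1+\epsilon)\Big).$$

## 3 Detectors and Their Sample Complexity

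A **generative algorithm** $A$ is any randomized map from samples to distributions. A **detector** $D$ receives $S$, a sampling oracle for $q\sim A(S)$, and the parameters $\lambda,\gamma,\epsilon,\delta$. It **succeeds** if its output satisfies
$$cr_q^{-\epsilon}-\epsilon\ \le\ D(S,q)\ \le\ cr_q^{\epsilon}+\epsilon .$$

**Definition 3.1.** The **sample complexity** $m_p(\epsilon,\delta)$ of $D$ is the least positive integer $m$ such that $D$ succeeds with probability at least $1-\delta$ for all $n\ge m$, all $\lambda,\gamma$, and all $A$. It is infinite if no such $m$ exists.

Throughout, $\epsilon,\delta\in(0,1)$.

## 4 Regular Distributions

**Definition 4.1 (BDC).** Let $k$ be a positive integer. A distribution $p$ is **$k$-regular** if for each $\epsilon>0$ there is $p_\epsilon\in(0,1]$ such that
$$\Big(1+\frac\epsilon3\Big)^{-1}\frac{r^k}{s^k}\ \le\ \frac{p(B(x,r))}{p(B(x,s))}\ \le\ \Big(1+\frac\epsilon3\Big)\frac{r^k}{s^k}\tag{1}$$
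whenever $x\in\operatorname{supp}(p)$, $0<s<r$ and $p(B(x,r))\le p_\epsilon$.

As in BDC, the detector is told $k$. Appendix A shows that this is unnecessary when $\epsilon\le1/(5k)$.

### 4.1 Distributions with tied distances

Call $p$ **tie-free** if $\|X_1-X_2\|\ne\|X_1-X_3\|$ almost surely for independent $X_1,X_2,X_3\sim p$. The BDC estimator selects a radius enclosing exactly a prescribed number of training points, and so implicitly excludes ties. We work with the following class.

**Definition 4.2.** For $\rho\in(0,1]$, let $\mathcal R_{d,k}(\epsilon,\rho)$ consist of the $k$-regular distributions $p$ on $\mathbb R^d$ such that:

- **(R1)** one may take $p_\epsilon=\rho$;
- **(R2)** for $p$-almost every $x$, there is $R>0$ with $\rho/2\le p(B(x,R))\le\rho$.

A tie-free distribution satisfies (R2) automatically, because for almost every $x$ the function $r\mapsto p(B(x,r))$ rises continuously from $0$ to $1$. The condition cannot simply be dropped.

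**Proposition 4.3.** Let $\epsilon\le1/20$ and $\delta\le1/3$. For every detector, $m_p(\epsilon,\delta)$ is unbounded over the $2$-regular distributions on $\mathbb R^6$ with $p_\epsilon=1/2$.

Thus Theorem 5.1 of BDC must also be read with a convention on ties.

### 4.2 Estimating the mass of a ball

Our bounds are expressed through the function
$$\Psi(\rho)=\frac1{\epsilon^2\rho}\left(\min\Big\{d\ln\frac e\rho,\ \ln\frac e{\epsilon\rho}\Big\}+\ln\frac1\delta\right).$$
It is continuous and strictly decreasing on $(0,1]$, and it tends to infinity at $0$. Let $\hat p$ be the empirical distribution of $S$, and let $C_0$ be a large absolute constant, fixed in Appendix B.2.

> **Algorithm 1:** $Est(x_i,r)$
> 1. Let $\nu\in(0,1/10]$ solve $n=C_0\Psi(\nu)$. If there is no solution, return $1$.
> 2. For $t\in(0,1]$, let $r_i(t)=\min\{s\ge0:\hat p(B(x_i,s))\ge t\}$.
> 3. If $r\ge r_i(2\nu)$, return $\hat p(B(x_i,r))$. Otherwise return $2\nu\,\big(r/r_i(2\nu)\big)^k$.

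The scale $\nu$ is chosen from the sample size, without knowledge of $p_\epsilon$. Note that $Est(x_i,r)$ is nondecreasing in $r$.

**Proposition 4.4.** Let $p\in\mathcal R_{d,k}(\epsilon,\rho)$ and $n\ge34C_0\Psi(\rho)$. With probability at least $1-\delta/3$, for all $i\le n$ and all $r\ge0$,
$$\Big(1+\frac\epsilon2\Big)^{-1}p(B(x_i,r))\ \le\ Est(x_i,r)\ \le\ \Big(1+\frac\epsilon2\Big)p(B(x_i,r)).$$

The corresponding result of BDC covers every center in $\mathbb R^d$. Definition 2.1 involves only $n$ centers, and the balls around each one form a chain. This is what removes the factor $d$.

## 5 A Dimension-Free Detector

Let $\theta=\epsilon/20$, and let $C$ be the absolute constant of Lemma B.1.

> **Algorithm 2:** $Detect(S,q)$
> 1. Set $\beta=\epsilon/(6n)$. Draw a sample $T$ of $\big\lceil \frac{C}{\theta^2\beta}\ln\frac{3n}{\beta\delta}\big\rceil$ points from $q$, and let $\hat q$ be its empirical distribution.
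> 2. Call a ball $B=B(x_i,r)$ *flagged* if $\hat q(B)\ge\max\{2\beta,\ \lambda\, Est(x_i,r)\}$ and $Est(x_i,r)\le\gamma$. Let $W$ be the union of the flagged balls.
> 3. Draw $\lceil2\epsilon^{-2}\ln(6/\delta)\rceil$ fresh points from $q$, and return the fraction that lie in $W$.

To decide whether $y\in W$, it suffices to try the radii $\|z-x_i\|$ with $z\in T\cup\{y\}$. Indeed, shrinking a flagged ball to the farthest point of $T\cup\{y\}$ that it contains preserves $\hat q$ and does not increase $Est$.

### 5.1 Performance of Algorithm 2

**Theorem 5.1.** For all $d,k,\epsilon,\delta,\rho$ and all $p\in\mathcal R_{d,k}(\epsilon,\rho)$, Algorithm 2 has sample complexity
$$m_p(\epsilon,\delta)=O\big(\Psi(\rho)\big),\qquad\text{and in particular}\qquad m_p(\epsilon,\delta)=O\left(\frac{1}{\epsilon^2\rho}\ln\frac e{\delta\epsilon\rho}\right).$$
It draws $O\big(\frac n{\epsilon^3}\ln\frac{2n}{\epsilon\delta}\big)$ samples from $q$. All implied constants are absolute.

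This improves the BDC bound by a factor of order at least $d$. The number of samples from $q$ also improves on their $O\big(\frac{dn^2}{\epsilon^4}\ln\frac{nd}{\epsilon\delta}\big)$.

## 6 Can any detector use less data?

Up to a constant factor, none can.

**Theorem 6.1.** There is an absolute constant $c>0$ with the following property. Let $\epsilon,\delta\le1/3$ and $\rho\le1/64$. Suppose that $k=2$ and $d\ge3$, or that $k$ is even and $d\ge(k+2)^2$. Then for every detector there is a tie-free $p\in\mathcal R_{d,k}(\epsilon,\rho)$ with
$$m_p(\epsilon,\delta)\ge c\,\Psi(\rho).$$

In this range of $\epsilon,\delta,\rho$, Theorems 5.1 and 6.1 show that **the minimax sample complexity over $\bigcup_k\mathcal R_{d,k}(\epsilon,\rho)$ is $\Theta(\Psi(\rho))$ for every $d\ge3$**. The same holds for the tie-free members of this class. Thus the ambient dimension does matter at first. For constant $\delta$, the sample complexity grows linearly in $d$ until $d$ is about $1+\ln(1/\epsilon)/\ln(1/\rho)$, and then stops growing.

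Definition 3.1 asks for success at every $\lambda$. The next theorem, which is also the first half of the proof of Theorem 6.1, treats a single prescribed $\lambda$.

**Theorem 6.2.** There is an absolute constant $c_1>0$ with the following property. Let $k$ be even, $d\ge k+k^2/4$, $\delta\le1/3$, $\rho\le1/64$ and $\lambda\ge64$. Suppose that $\epsilon\le1/6$, or that $\epsilon\le1/3$ and $\lambda\ge1/\rho$. Put $\Lambda=\min\{\lambda,1/\rho\}$.

Then there is $\gamma\in(0,1/\lambda]$ for which the following holds. If a detector run with $(\lambda,\gamma)$ on $n\ge3/\rho$ points succeeds with probability at least $1-\delta$ for all $A$ and all tie-free $p\in\mathcal R_{d,k}(\epsilon,\rho)$, then
$$n\ \ge\ c_1\left(\frac{\ln\Lambda}{\epsilon^2\rho}+\frac{\Lambda\ln(1/\delta)}{\epsilon^2}\right).$$

Theorem 6.2 uses about $1/\rho$ separated components whose weights differ by a factor of $1+3\epsilon$. This construction does not give the term involving $d$, which calls for many overlapping sets of uncertain mass. Regularity is an obstacle here, since it forbids the density from fluctuating by several multiples of $\epsilon$ at fine scales.

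We therefore perturb the geometry. Tiny displacements in extra coordinates barely affect the balls that Definition 4.1 constrains. However, if all points of one component are nearly equidistant from a second component, these displacements decide which of them fall in a ball centered on the second.

Both lower bounds hold even if the detector is given a full description of $q$.

## 7 Conclusion

We have determined the worst-case amount of training data needed to estimate the data-copy rate over regular distributions. Some finer questions remain. Our hard instances have even intrinsic dimension, so we do not claim optimality within the class of a fixed odd $k$, or for $d\le2$. The dimension-dependent part of the lower bound takes $\gamma$ to be a constant multiple of $p_\epsilon$, and we do not know whether it persists for $\gamma\ll p_\epsilon$. We also do not know the optimal number of samples from $q$.

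## A Estimating $k$

We use the two-radius estimator of BDC, at the scale $\nu$ of Algorithm 1.

**Proposition A.1.** In the setting of Proposition 4.4, suppose $\epsilon\le1/(5k)$. On the event used to prove that proposition, $k$ is the integer nearest to
$$\tilde k=\frac{\ln2}{\ln\big(r_1(4\nu)/r_1(2\nu)\big)}.$$
Hence, for such $\epsilon$, Theorem 5.1 holds for a detector that is not told $k$.

*Proof.* Apply Claim 2 of Appendix B.2 with $t=2\nu$ and with $t=4\nu$, at the same radius $0<r<r_1(2\nu)$. Dividing the two estimates gives
$$\Big|k\ln\frac{r_1(4\nu)}{r_1(2\nu)}-\ln2\Big|\le2\ln\Big(1+\frac\epsilon2\Big)\le\epsilon .$$
So $\tilde k=k/(1+y)$ with $|y|\le1.5\epsilon\le0.3/k$. Therefore $|\tilde k-k|\le0.3/0.7<1/2$. ∎

## B Proofs

### B.1 Proof of Proposition 4.3

Let $\Sigma\subset\mathbb R^3$ be the sphere of radius $1/2$ about the origin. A ball of radius $r\le1$ centered on $\Sigma$ contains a fraction $r^2$ of its area. Let $\sigma_1$ and $\sigma_2$ be uniform on $\Sigma\times\{0\}$ and $\{0\}\times\Sigma$, and let $p^{(w)}=w\sigma_1+(1-w)\sigma_2$ for $w\in(0,1)$.

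All distances between the two components equal $1/\sqrt2$. Consider a ball centered on the support. If its radius is $r<1/\sqrt2$, its mass is $wr^2$ or $(1-w)r^2$, according to its center. Otherwise it contains the other component and at least half of its own, so its mass exceeds $1/2$. Thus $p^{(w)}$ is $2$-regular with $p_\epsilon=1/2$ at every tolerance.

Fix any $n\ge16$, and set
$$w=\frac4n,\qquad w'=(1+3\epsilon)w,\qquad\lambda=\frac4{(1+\epsilon)w},\qquad\gamma=\frac1\lambda .$$
Let $x$ be the first training point on the first component, or a fixed point of that component if there is none. Let $q$ be $\sigma_1$ conditioned on $B(x,1/2)$.

Under $p^{(w)}$, the point $x$ is a training point with probability at least $1-e^{-4}$. The ball $B(x,1/2)$ has mass $w/4$, so in that case $cr_q^{-\epsilon}=1$. Under $p^{(w')}$, every ball of positive mass satisfies
$$q(B)\le \frac{4}{w'}\,p^{(w')}(B)<\frac{\lambda}{1+\epsilon}\,p^{(w')}(B),$$
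because $(1+\epsilon)^2<1+3\epsilon$. Hence $cr_q^\epsilon=0$.

Suppose a detector has sample complexity at most $n$ for both distributions. Its output exceeds $1/2$ with probability at least $2/3-e^{-4}$ under the first, and at most $1/3$ under the second. So the two laws of $S$ have total variation distance above $0.3$. But their Kullback–Leibler divergence is at most $n(w'-w)^2/(w(1-w))\le48\epsilon^2$. Pinsker's inequality bounds the distance by $5\epsilon\le1/4$, a contradiction. ∎

### B.2 Proof of Proposition 4.4

We use the following theorem, and only for classes of balls, where its usual measurability requirements hold.

**Lemma B.1** (Li, Long and Srinivasan, 2001; for this form see Har-Peled and Sharir, 2011, Theorems 2.9 and 2.11). There is an absolute constant $C\ge1$ with the following property. Let $P$ be a distribution, let $\mathcal B$ be a class of VC dimension at most $v$, where $v\geq1$, and let $\theta',\nu',\delta'\in(0,1/3]$. Let $\hat P$ be the empirical distribution of at least
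$$\frac C{\theta'^2\nu'}\Big(v\ln\frac1{\nu'}+\ln\frac1{\delta'}\Big)$$
independent draws from $P$. With probability at least $1-\delta'$, all $B\in\mathcal B$ satisfy $|\hat P(B)-P(B)|\le\theta'\max\{P(B),\nu'\}$.

Fix $C_0\geq 1$ with $C_0\ge3200\,C\,(3+\ln(3C_0))$. We have $\Psi(\rho/10)\le10(1+\ln10)\Psi(\rho)\le34\Psi(\rho)$. Hence $\nu$ exists and $\nu\le\rho/10$.

**Claim 1.** With probability at least $1-\delta/3$, every ball $B$ centered at a training point satisfies
$$|\hat p(B)-p(B)|\le\theta\max\{p(B),\nu\}.\tag{2}$$

*Proof.* Suppose the minimum in $\Psi(\nu)$ is $d\ln(e/\nu)$. Balls in $\mathbb R^d$ have VC dimension $d+1\le 2d$. So Lemma B.1, with parameters $(\theta,\nu,\delta/3)$, requires at most $800C\Psi(\nu)\le n$ points, and gives (2).

Otherwise $n=C_0L/(\epsilon^2\nu)$, where $L=\ln\frac e{\epsilon\nu\delta}\ge1$. Fix $i$ and condition on $x_i$. The other $n-1$ points are independent draws from $p$, and the balls centered at $x_i$ have VC dimension $1$. Apply Lemma B.1 to these points with parameters $(\theta/2,\nu,\delta/(3n))$. Since
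$$\ln\frac{3n}{\nu\delta}=\ln(3C_0)+\ln L+\ln\frac1{\epsilon^2\nu^2\delta}\le\big(3+\ln(3C_0)\big)L,$$
the lemma requires at most $n/2\le n-1$ points. Putting $x_i$ back changes each empirical mass by at most $1/n\le\theta\nu/2$. A union bound over $i$ proves the claim. ∎

Assume (2), and assume that every $x_i$ lies in the support and satisfies (R2), which holds almost surely. Fix $i$ and write $F(r)=p(B(x_i,r))$. By (2), a ball with $\hat p(B)\ge2\nu$ has $p(B)\ge\nu$, and therefore
$$(1-\theta)p(B)\le\hat p(B)\le(1+\theta)p(B).\tag{3}$$
This proves the proposition for $r\ge r_i(2\nu)$. The smaller radii are covered by the case $t=2\nu$ of the next claim.

**Claim 2.** Let $t\in\{2\nu,4\nu\}$ and $r_*=r_i(t)$. Then $r_*>0$, and for $0\le r<r_*$,
$$(1+\epsilon/2)^{-1}F(r)\le t\,(r/r_*)^k\le(1+\epsilon/2)F(r).$$

*Proof.* Take $R$ from (R2). Since $F(R)\ge5\nu$, (2) gives $\hat p(B(x_i,R))\ge4\nu$. Hence $r_*\le R$ and $F(r_*)\le\rho$, so (1) applies at all radii up to $r_*$.

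Applying (1) at radius $R$ and letting $s\to0$ shows that $F(0)=0$, which settles the case $r=0$. By (3), $F(r_*)\ge t/(1+\theta)$, so $r_*>0$. For $s<r_*$ we have $\hat p(B(x_i,s))<t$, so (2) gives $F(s)\le t/(1-\theta)$. For $0<r<s<r_*$, inequality (1) now yields
$$\frac{t\,(r/r_*)^k}{(1+\theta)(1+\epsilon/3)}\ \le\ F(r)\ \le\ \frac{1+\epsilon/3}{1-\theta}\;t\,(r/s)^k .$$
Let $s\uparrow r_*$, and use $(1+\theta)(1+\epsilon/3)\le\frac{1+\epsilon/3}{1-\theta}\le1+\epsilon/2$. ∎

### B.3 Proof of Theorem 5.1

Let $n\ge34C_0\Psi(\rho)$. Condition on $q$ and on a sample $S$ that satisfies the conclusion of Proposition 4.4. Apply Lemma B.1 to $T$ and the balls around each $x_i$, with parameters $(\theta,\beta,\delta/(3n))$. With probability at least $1-\delta/3$, all these balls satisfy
$$|\hat q(B)-q(B)|\le\theta\max\{q(B),\beta\}.$$
Assume this as well.

**Claim 1.** $q(W)\le cr_q^\epsilon$.

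*Proof.* Let $B=B(x_i,r)$ be flagged. Since $\hat q(B)\ge2\beta$, we have $q(B)\ge\beta$. Hence
$$q(B)\ge\frac{\hat q(B)}{1+\theta}\ge\frac{\lambda\,p(B)}{(1+\theta)(1+\epsilon/2)}\ge\frac{\lambda\,p(B)}{1+\epsilon}.$$
Also $p(B)\le(1+\epsilon/2)Est(x_i,r)\le(1+\epsilon)\gamma$. So $B$ is one of the balls defining $cr_q^\epsilon$. ∎

**Claim 2.** $q(W)\ge cr_q^{-\epsilon}-\epsilon/2$.

*Proof.* Let $B=B(x_i,r)$ be one of the balls defining $cr_q^{-\epsilon}$. Then $Est(x_i,r)\le(1+\epsilon/2)p(B)\le\gamma$. If $q(B)\ge3\beta$, then $\hat q(B)\ge(1-\theta)q(B)\ge2\beta$, and
$$\hat q(B)\ge(1-\theta)(1+\epsilon)\lambda\,p(B)\ge(1+\epsilon/2)\lambda\,p(B)\ge\lambda\,Est(x_i,r).$$
So $B$ is flagged. For each $i$, the balls around $x_i$ with $q(B)<3\beta$ are nested, so their union has $q$-mass at most $3\beta$. The total mass missed is at most $3n\beta=\epsilon/2$. ∎

By Hoeffding's inequality, the output is within $\epsilon/2$ of $q(W)$ with probability at least $1-\delta/3$. Adding the three failure probabilities shows that the detector succeeds with probability at least $1-\delta$. The number of samples from $q$ is read off from the algorithm. ∎

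### B.4 Proofs of Theorems 6.1 and 6.2

**Proof Outline.**

1. We show that a successful detector forces the training sample to identify a hidden index.
2. We construct a manifold on which ball masses follow an exact power law, and a family of weight vectors that are hard to tell apart.
3. We place these weights on copies of the manifold, which proves Theorem 6.2.
4. We encode the weights in small displacements, which gives the dependence on $d$.
5. We combine the two bounds.

#### Step 1: from detection to identification

Fix $n,\lambda,\gamma,\epsilon$, together with $\delta\le1/3$ and an integer $M\ge2$. For each $j\in[M]$, let $\Pi_j$ be a finitely supported prior over data distributions, and let $q_j$ be a generated distribution determined by $S$. Write $\Pr_j$ for probability under $p\sim\Pi_j$ and $S\sim p^n$, and $P_j$ for the resulting law of $S$. Copy rates always refer to the realized $p$ and $S$.

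**Lemma B.2.** Suppose that for some $\tau$ and all $j$:

- **(a)** $\Pr_j\big[cr_{q_j}^{-\epsilon}>\tau+\epsilon\big]\ge23/24$;
- **(b)** $\Pr_j\big[cr_{q_l}^{\epsilon}\le\tau-\epsilon\text{ for all }l\ne j\big]\ge1-\delta/8$.

Suppose also that a detector succeeds with probability at least $1-\delta$ for every $A$ and every $p$ in the support of any $\Pi_j$. Then
$$\Delta:=\max_{j,l}\mathrm{KL}(P_j\|P_l)\ \ge\ \frac1{72}\ln\frac M\delta .$$

*Proof.* Say that the detector *accepts* if its output exceeds $\tau$. For fixed $j$, acceptance of $(S,q_j)$ is a randomized function of $S$. By (a), its probability under $P_j$ is at least $23/24-1/3=5/8$. By (b), its probability under $P_l$, for $l\ne j$, is at most $9\delta/8\le3/8$.

Pinsker's inequality gives $\Delta\ge1/8$. Data processing, with the bound $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\ge x\ln\frac1y-\ln2$, gives
$$\Delta\ge\frac58\ln\frac8{9\delta}-\ln2\ge\frac58\ln\frac1\delta-1 .$$

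Next, draw $J$ uniformly from $[M]$, then $p\sim\Pi_J$, then $S\sim p^n$. Consider the generative algorithm that draws $J'$ from the posterior distribution of $J$ given $S$, and outputs $q_{J'}$. It is a legitimate generative algorithm, since its only input is $S$.

The pairs $(S,J')$ and $(S,J)$ have the same law, so the detector accepts $(S,q_{J'})$ with probability at least $5/8$. By (b) and the detector's guarantee for this algorithm, the probability that it accepts while $J'\ne J$ is at most $3/8$. Thus $\Pr[J'=J]\ge1/4$. Convexity of KL and Fano's inequality give
$$\Delta\ge I(J;S)\ge\tfrac14\ln M-\ln 2 .$$
Combining the three bounds,
$$9\Delta\ge\Delta+1\ge\tfrac14\max\{\ln M,\ \ln(1/\delta)\}\ge\tfrac18\ln(M/\delta).\qquad∎$$

#### Step 2: the building blocks

Fix an even $k$, and let $d_k=(k/2+1)^2-1=k+k^2/4$.

**Lemma B.3.** There is a smooth compact $k$-dimensional manifold $\Sigma\subset\mathbb R^{d_k}$ without boundary, with normalized volume $\sigma$, such that:

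1. $\Sigma$ has diameter $1$, and all its points have the same norm $R_0\in[1/2,1)$;
2. $\sigma(B(s,r))=r^k$ for all $s\in\Sigma$ and $r\in[0,1]$;
3. every sphere in $\mathbb R^{d_k}$ not centered at the origin has $\sigma$-measure zero.

*Proof.* Let $\ell=k/2+1$. Identify $\mathbb R^{d_k}$ with the traceless Hermitian $\ell\times\ell$ matrices under the Frobenius norm. Let $\Sigma$ consist of the matrices $s_y=(yy^*-I/\ell)/\sqrt2$, where $y\in\mathbb C^\ell$ is a unit vector. This is the standard embedding of complex projective space. By unitary invariance, $\sigma$ is the law of $s_y$ for uniform $y$.

We have $\|s_y\|^2=\frac12(1-1/\ell)$ and $\|s_y-s_{y'}\|^2=1-|\langle y,y'\rangle|^2$, which gives item 1. For uniform $y'$, the variable $|\langle y,y'\rangle|^2$ has law $\mathrm{Beta}(1,\ell-1)$. It is therefore at least $1-r^2$ with probability $r^{2(\ell-1)}=r^k$, which gives item 2.

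A nonzero $x\in\mathbb R^{d_k}$ is not a multiple of $I$. So $\|x-s_y\|^2=\|x\|^2+R_0^2-\sqrt2\,y^*xy$ is a nonconstant real-analytic function on the connected unit sphere of $\mathbb C^\ell$. Its level sets are null, which gives item 3. ∎

**Lemma B.4.** Let $\Phi_i:\Sigma\to\mathbb R^d$ be finitely many smooth maps whose images are at mutual distance at least $2$. Suppose that
$$\|s-s'\|\le\|\Phi_i(s)-\Phi_i(s')\|\le\Gamma\|s-s'\|,\qquad\text{where }\Gamma^k\le1+\epsilon/3 .$$
Let $p$ be a mixture of the images of $\sigma$ under these maps, with weights $w_i\ge2\rho$. Then $p\in\mathcal R_{d,k}(\epsilon,\rho)$.

*Proof.* For $x\in\Phi_i(\Sigma)$ and $r\le1$,
$$w_i\,(r/\Gamma)^k\le p(B(x,r))\le w_i\,r^k.\tag{4}$$
In particular $p(B(x,1))>\rho$. So every ball of mass at most $\rho$ centered on the support is covered by (4), and (R1) follows. Choosing $R$ with $w_iR^k=\rho$ gives (R2).

It remains to check regularity at the other tolerances. The distribution $p$ has a smooth positive density on a smooth compact $k$-manifold without boundary. Hence, as $r\to0$, the ratio $p(B(x,r))/r^k$ converges uniformly on the support to a positive continuous function of $x$ (compare BDC, Proposition 4.2). By (4), small mass forces small radius. So $p$ is $k$-regular. ∎

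**Lemma B.5.** Let $h\ge1$ and $N\ge16$ be integers, let $\kappa\in(0,1]$, and let $\Omega=[h]\times[N]$. There are at least $N^{h/4}$ sets $E_j\subset\Omega$, each the graph of a function $[h]\to[N]$, such that $|E_j\cap E_l|\le h/2$ for $j\ne l$.

Let $\pi_j$ be the probability distribution on $\Omega$ with mass $w$ at each element of $E_j$, and mass $(1+\kappa)w$ at each other element. Then $w$ does not depend on $j$, and for $l\ne j$,
$$\frac1{2N}\le hw\le\frac1N,\qquad\pi_j(E_l)\ge\Big(1+\frac\kappa2\Big)hw,\qquad\mathrm{KL}(\pi_j\|\pi_l)\le\frac{\kappa^2}N .$$

*Proof.* At most $2^hN^{h/2}\le N^{3h/4}$ functions agree with a given function in more than $h/2$ places. Greedy selection therefore yields at least $N^{h/4}$ functions.

Normalization gives $hw=1/(1+(N-1)(1+\kappa))$, which implies the first bound. The second follows from $|E_l\setminus E_j|\ge h/2$. For the third,
$$\mathrm{KL}(\pi_j\|\pi_l)=|E_l\setminus E_j|\,\kappa w\ln(1+\kappa)\le\kappa^2hw.\qquad∎$$

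#### Step 3: perturbing the weights (proof of Theorem 6.2)

Apply Lemma B.5 with
$$N=\lfloor\Lambda/4\rfloor,\qquad h=\lfloor1/(4N\rho)\rfloor,\qquad\kappa=3\epsilon .$$
Then $N\geq16$, $h\geq1$ and $\frac1{8\rho}\le hN\le\frac1{4\rho}$, so $w\ge2\rho$. If $\lambda\ge1/\rho$, then $h=1$. Let $M$ be the number of sets.

*The data distributions.* For $\omega\in\Omega$, choose points $o_\omega\in\mathbb R^{d_k}\subseteq\mathbb R^d$ at mutual distance at least $4$. Let $\sigma_\omega$ be the translate of $\sigma$ to $\Sigma_\omega=\Sigma+o_\omega$. Let $\Pi_j$ be concentrated on
$$p_j=\sum_{\omega}\pi_j(\omega)\,\sigma_\omega .$$
By Lemma B.4, $p_j\in\mathcal R_{d,k}(\epsilon,\rho)$. No $o_\omega$ lies in the support, so $p_j$ is tie-free by item 3 of Lemma B.3.

*The generators.* Put
$$a=\frac1{(1+\epsilon)\lambda hw}\le\frac{2N}\lambda\le\frac12,\qquad\gamma=(1+\epsilon)aw=\frac1{\lambda h}.$$
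Let $y_\omega$ be the first training point on $\Sigma_\omega$, or a fixed point of $\Sigma_\omega$ if there is none. Let $B_\omega=B(y_\omega,a^{1/k})$, so that $\sigma_\omega(B_\omega)=a$. Define
$$q_l=\frac1h\sum_{\omega\in E_l}\sigma_\omega(\,\cdot\mid B_\omega).$$

*The copy rate of $q_j$ under $p_j$.* For $\omega\in E_j$,
$$p_j(B_\omega)=aw=\frac{\gamma}{1+\epsilon},\qquad q_j(B_\omega)=\frac1h=\lambda(1+\epsilon)\,p_j(B_\omega).$$
So $cr_{q_j}^{-\epsilon}$ is at least the fraction of $\omega\in E_j$ for which $\Sigma_\omega$ contains a training point. The remaining fraction has mean $(1-w)^n\le e^{-6}$, because $n\ge3/\rho$. By Markov's inequality, it is below $1/8$ with probability at least $1-8e^{-6}\ge23/24$. On this event $cr_{q_j}^{-\epsilon}>7/8$, and $cr_{q_j}^{-\epsilon}=1$ if $h=1$.

*The copy rate of $q_l$ under $p_j$, for $l\ne j$.* Let $B$ be one of the balls defining $cr_{q_l}^\epsilon$, centered on $\Sigma_\omega$. Since $q_l$ has no atoms, we may assume that its radius is positive. We have $p_j(B)\le(1+\epsilon)^2aw<w$. So its radius is less than $1$, and it meets no other component. If $\omega\notin E_j$, then
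$$q_l(B)\le\frac{\sigma_\omega(B)}{ha}=\frac{\lambda(1+\epsilon)}{1+3\epsilon}\,p_j(B)<\frac\lambda{1+\epsilon}\,p_j(B),$$
which is a contradiction. Hence $cr_{q_l}^\epsilon\le|E_j\cap E_l|/h$. This is at most $1/2$, and it is $0$ if $h=1$.

Conditions (a) and (b) of Lemma B.2 therefore hold with $\tau=2/3$ when $\epsilon\le1/6$, and with $\tau=1/2$ when $h=1$ and $\epsilon\le1/3$. Since $\mathrm{KL}(P_j\|P_l)=n\,\mathrm{KL}(\pi_j\|\pi_l)$, the lemma gives
$$\frac{9\epsilon^2n}N\ge\frac1{72}\Big(\frac h4\ln N+\ln\frac1\delta\Big).$$
Theorem 6.2 follows from $hN\ge1/(8\rho)$ and $N\ge\Lambda/8\ge\sqrt\Lambda$. ∎

#### Step 4: perturbing the geometry

**Lemma B.6.** Let $k$ be even, $d\ge(k+2)^2$, $\epsilon\le1/48$, $\delta\le1/3$ and $\rho\le1/64$. Set
$$N=\lfloor1/\rho\rfloor,\qquad h=\lceil d/8\rceil,\qquad\kappa=48\epsilon,\qquad M=\min\big\{\lceil N^{h/4}\rceil,\ \lceil1/\epsilon\rceil\big\}.$$
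Suppose a detector run on $n\ge4NM$ points succeeds with probability at least $1-\delta$ for all $\lambda,\gamma,A$ and all tie-free $p\in\mathcal R_{d,k}(\epsilon,\rho)$. Then
$$n\ge\frac{N\ln M}{72\,\kappa^2}.$$

*Proof.* Take $M$ of the sets $E_j$ from Lemma B.5, with their distributions $\pi_j$. Each data distribution will have a light component, which supplies the centers of balls, and a heavy component, which carries random labels from $\Omega$.

*Thresholds.* Let $\mu=2/N$ and $b=\mu+(1-\mu)hw\le3/N$. For $l\ne j$, Lemma B.5 gives
$$\mu+(1-\mu)\pi_j(E_j)=b,\qquad\mu+(1-\mu)\pi_j(E_l)\ge b+\frac78\cdot\frac{24\epsilon}{2N}\ge(1+3\epsilon)b.\tag{5}$$
Since $(1+\epsilon)^2<1+3\epsilon$, we can choose $\gamma$ and then $0<\xi\le\delta/(32n)$ so that
$$b+2\xi\le\frac\gamma{1+\epsilon},\qquad\gamma(1+\epsilon)<(1+3\epsilon)b-2\xi<\frac14.\tag{6}$$
Set $\lambda=1/\gamma$.

*Representing the sets by vectors.* View $\mathbb R^{2h}$ as a sum of $h$ orthogonal planes. For $(i,i')\in\Omega$, let $e_{(i,i')}$ be the unit vector at angle $2\pi i'/N$ in plane $i$. Let $u_l=\sum_{\omega\in E_l}e_\omega$ and $g=1-\cos(2\pi/N)>0$. Then $\|u_l\|^2=h$, and
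$$\|u_l-e_\omega\|^2=h-1\quad(\omega\in E_l),\qquad h-1+2g\le\|u_l-e_\omega\|^2\le h+3\quad(\omega\notin E_l).\tag{7}$$
Also $\langle u_l,u_{l'}\rangle\le h-g$ for $l'\ne l$.

*Cells and labels.* For any positive integer $L$, there are $L$ smooth functions on $\mathbb R^{d_k}$ with disjoint supports, each equal to $1$ on a subset of $\Sigma$ of measure $(1-\xi)/L$. We call these subsets *cells*. To construct them, compose bump functions on the line with the polynomial $s\mapsto\|s-s_0\|^k$, for a fixed $s_0\in\Sigma$. By Lemma B.3, this polynomial is uniformly distributed on $[0,1]$ under $\sigma$.

Take one such system $\chi_1,\dots,\chi_M$ with $M$ cells, and another, $\chi'_1,\dots,\chi'_L$, with $L$ cells. Given labels $\omega_1,\dots,\omega_L\in\Omega$, define
$$u(s)=\sum_{l\le M}\chi_l(s)\,u_l,\qquad v(t)=\sum_{i\le L}\chi_i'(t)\,e_{\omega_i}.$$
Under the prior $\Pi_j$, the labels are independent draws from $\pi_j$. Let $\hat\pi$ be their empirical distribution. Choose $L$ so large that, for each $j$, with probability at least $1-\delta/32$,
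$$|\hat\pi(E_l)-\pi_j(E_l)|\le\xi\quad\text{for all }l.\tag{8}$$

*The data distributions.* We work in $\mathbb R^{d_k}\times\mathbb R^{d_k}\times\mathbb R\times\mathbb R^{2h}\times\mathbb R^{d_k}$. This fits in $\mathbb R^d$, because $3d_k+1=\frac34(k+2)^2-2$ and $2h\le d/4+2$. For $\eta,\zeta>0$ with $\zeta^2\le\eta^2g$, define
$$\Phi_0(s)=\big(s,\ 0,\ 0,\ \eta u(s),\ \zeta s\big),\qquad\Phi_1(t)=\big(0,\ t,\ 2,\ \eta v(t),\ \zeta t\big).$$
Let $p$ be the mixture of the images of $\sigma$ under $\Phi_0$ and $\Phi_1$, with weights $\mu$ and $1-\mu$. These are the light and heavy components, and both weights are at least $2\rho$.

There are finitely many labelings, so $u$ and all the possible maps $v$ share a Lipschitz constant on $\Sigma$. For small enough $\eta$, Lemma B.4 therefore gives $p\in\mathcal R_{d,k}(\epsilon,\rho)$ for every labeling and every allowed $\zeta$. Each component then has diameter less than $2$.

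*The generators.* Let $K=2/g$. Let $q_l$ be the point mass at
$$z_l=(0,\ 0,\ -H,\ \eta Ku_l,\ 0),$$
where $H>0$ is defined by
$$H^2=4+R_0^2+\eta^2\big(h-1+g-(K-1)^2h\big)-\zeta^2R_0^2 .$$
Fix $\eta$ small enough that, in addition, $H\ge2$ for every allowed $\zeta$.

*Removing ties.* Write three independent draws from $p$ as $X_i=\Phi_{\iota_i}(s_i)$, with $\iota_i\in\{0,1\}$ and $s_i\sim\sigma$. Then
$$\|X_1-X_2\|^2-\|X_1-X_3\|^2=Y+\zeta^2Z,\qquad Z=\|s_1-s_2\|^2-\|s_1-s_3\|^2,$$
where $Y$ does not depend on $\zeta$. By Lemma B.3, $Z\ne0$ almost surely. The variable $-Y/Z$ has at most countably many atoms. So we can fix an allowed $\zeta$ for which $p$ is tie-free under every labeling.

*Masses of balls.* Put $D_0=4+2R_0^2$. For all $s,t\in\Sigma$,
$$\|\Phi_0(s)-\Phi_1(t)\|^2=D_0+\eta^2\|u(s)-v(t)\|^2+\zeta^2\|s-t\|^2,\tag{9}$$
and the last term lies in $[0,\eta^2g]$. If $s$ is in cell $l'$ of the light component, then $u(s)=u_{l'}$, and the choice of $H$ gives
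$$\|\Phi_0(s)-z_l\|^2=D_0+\eta^2\Big(h-1+g+2K\big(h-\langle u_l,u_{l'}\rangle\big)\Big).\tag{10}$$
Let $B_l(x)$ be the smallest ball centered at $x$ that contains $z_l$. We consider three cases.

1. *$x$ is on the heavy component.* The radius is at least $2+H\ge4$. So $B_l(x)$ contains the heavy component, and its mass exceeds $1/4$.

2. *$x$ is in cell $l'\ne l$ of the light component.* By (10), the squared radius is at least $D_0+\eta^2(h+3+g)$. By (7) and (9), the ball contains every cell of the heavy component. Its mass is at least $(1-\mu)(1-\xi)>1/4$.

3. *$x$ is in cell $l$ of the light component.* The squared radius is $D_0+\eta^2(h-1+g)>4$, so the ball contains the whole light component. By (7) and (9), it contains each heavy cell with label in $E_l$, and is disjoint from every other heavy cell. The part of $\Sigma$ outside the heavy cells has measure $\xi$. Hence
$$\big|\,p(B_l(x))-\mu-(1-\mu)\hat\pi(E_l)\,\big|\le\xi .$$

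*Checking (a) and (b).* Take $\tau=1/2$, and work under $\Pr_j$. Let $\mathcal G$ be the event that (8) holds and every training point on the light component lies in a cell. Its probability is at least $1-\delta/32-n\xi\ge1-\delta/16$.

On $\mathcal G$, the three cases cover all training points. Let $l\ne j$. By the three cases together with (5), (6) and (8), every ball that is centered at a training point and contains $z_l$ has mass above $\gamma(1+\epsilon)$. So $cr_{q_l}^\epsilon=0$, which gives (b).

Suppose in addition that a training point $x$ lies in cell $j$ of the light component. Then
$$p(B_j(x))\le b+2\xi\le\frac\gamma{1+\epsilon}=\frac1{\lambda(1+\epsilon)},\qquad q_j(B_j(x))=1,$$
so $cr_{q_j}^{-\epsilon}=1$. This cell is missed with probability at most $\exp(-n\mu(1-\xi)/M)\le e^{-4}$. Since $e^{-4}+1/48<1/24$, condition (a) holds.

*Bounding the divergence.* Write $x_i=\Phi_{\iota_i}(s_i)$. The variables $(\iota_i,s_i)_{i\le n}$ are independent of the labels, and their law does not depend on $j$. Because the $\chi_i'$ have disjoint supports, these variables determine a set of at most $n$ labels on which $S$ depends. The map from those labels to $S$ is the same for every $j$. By the chain rule and data processing,
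$$\mathrm{KL}(P_j\|P_l)\le n\,\mathrm{KL}(\pi_j\|\pi_l)\le n\kappa^2/N .$$
Lemma B.2 completes the proof. ∎

#### Step 5: finishing the proof of Theorem 6.1

Fix a detector, and let $m^*$ be the supremum of $m_p(\epsilon,\delta)$ over the tie-free $p\in\mathcal R_{d,k}(\epsilon,\rho)$. If $m^*$ is infinite, we are done. Otherwise it is attained, and it suffices to bound it from below. All the constants $c_i$ below are positive and absolute.

Apply Theorem 6.2 with $\lambda=1/\rho$ and $n=\max\{m^*,\lceil3/\rho\rceil\}$. This gives
$$n\ge X:=\frac{c_1}{\epsilon^2\rho}\ln\frac1{\rho\delta}.$$
If $X>4/\rho$, then $m^*\ge X$. If $X\le4/\rho$, then $\ln(1/\rho)\le4/c_1$, so $X\le4e^{4/c_1}\le4e^{4/c_1}m^*$. In both cases,
$$m^*\ge\frac{c_2}{\epsilon^2\rho}\Big(\ln\frac e\rho+\ln\frac1\delta\Big).\tag{11}$$

Next, take $N,M,\kappa$ as in Lemma B.6. There is an absolute constant $\epsilon_0\le1/48$ such that, for $\epsilon\le\epsilon_0$,
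$$4NM\le\frac{8N}\epsilon<\frac{N\ln M}{72\,\kappa^2}.$$
Suppose that $\epsilon\le\epsilon_0$ and $d\ge(k+2)^2$. Lemma B.6, applied with $n=\max\{m^*,4NM\}$, then gives $m^*\ge N\ln M/(72\kappa^2)$. Since $N\ge1/(2\rho)\ge\sqrt{e/\rho}$ and $h\ge d/8$, we obtain
$$m^*\ge\frac{c_3}{\epsilon^2\rho}\min\Big\{d\ln\frac e\rho,\ \ln\frac1\epsilon\Big\}.\tag{12}$$

In the remaining cases, either $\epsilon>\epsilon_0$, or $k=2$ and $d<16$. The minimum in (12) is then at most an absolute constant times $\ln(e/\rho)$. So (12) follows from (11), after decreasing $c_3$.

Finally,
$$\min\Big\{d\ln\frac e\rho,\ \ln\frac e{\epsilon\rho}\Big\}\le\ln\frac e\rho+\min\Big\{d\ln\frac e\rho,\ \ln\frac1\epsilon\Big\}.$$
Adding (11) and (12) therefore gives $m^*\ge c\,\Psi(\rho)$. ∎
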